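# Finding Common Front-door Adjustment Sets: How Far Pearl's Criterion Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Tian and Bareinboim find front-door (FD) adjustment sets by computing the union of all of them. Their algorithm uses Pearl's criterion, which is incomplete, and it needs a single known causal diagram. We determine how far both limitations can be removed at once. We consider criteria that are sound, accept all of Pearl's sets, depend only on the latent projection onto the variables in the formula, and allow isolated variables to be added. We give an explicit criterion that is the greatest among them whose sets are closed under union. Given any list of candidate diagrams, a set satisfying it in all of them can be found in linear time. For every criterion in the class that accepts even one further instance, this problem is NP-hard. For the recently discovered complete criterion, it is NP-complete already for two diagrams that differ in the tails of two edges, when four variables are unavailable for adjustment.

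## 1 Introduction

When a treatment $\mathbf X$ and an outcome $\mathbf Y$ share unmeasured causes, the causal effect can sometimes be recovered from a set $\mathbf Z$ of mediators through the *front-door (FD) formula*

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf z\mid \mathbf x)\sum_{\mathbf x'}P(\mathbf y\mid \mathbf x',\mathbf z)P(\mathbf x').\tag{1}$$

Pearl's FD criterion [10] is a sufficient graphical condition for (1). Jeong, Tian and Bareinboim [8] showed how to find a set satisfying it in polynomial time, and how to list all such sets with polynomial delay. Their algorithm discards variables that cannot be used and returns everything that is left. It works because Pearl's sets are *closed under union*, as their Lemmas 2, 3 and 5 imply. They name two limitations of their work: the criterion is incomplete, and the diagram must be known.

For a single diagram, much has since been settled. Wienöbst, van der Zander and Liśkiewicz [16] reduced the time for finding a set to linear. Wu and Robeva [17] weakened the criterion, and Freni, Henckel and Weichwald [5] found a complete one. Van der Zander, Mohammadi and Liśkiewicz [14] gave fast algorithms for finding, minimizing and listing sets under the Wu–Robeva criterion, also in Markov equivalence classes. In these settings, relaxing Pearl's criterion has not made the search harder.

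Rival scientific hypotheses, however, need not be Markov equivalent. An analyst who holds several candidate diagrams wants a *common* set, for which (1) is correct whichever candidate is true. Robust sets of this kind are suggested in the conclusion of [16].

**Example 1.** Consider two diagrams over $\{X,Y,B,C,D\}$, both containing $X\leftrightarrow Y$:

$$\mathcal G_1:\ X\to B\to Y,\ \ D\to B,\ \ D\leftrightarrow Y;\qquad\qquad \mathcal G_2:\ X\to C\to Y,\ \ C\leftrightarrow D.$$

Formula (1) with $\{B,C,D\}$ is correct in both. No set satisfies Pearl's criterion in $\mathcal G_1$. Merging the diagrams does not help: in the graph with all their edges, $B$ and $C$ are both needed, and they open the path $X\to C\leftrightarrow D\leftrightarrow Y$.

This example calls for a more permissive criterion. The next shows what the known relaxations give up.

**Example 2.** Let $\mathcal G$ consist of $X\to M\to Y$, $X\leftrightarrow Y$ and $X\to C\leftrightarrow T\leftrightarrow Y$. The set $\{M,C\}$ satisfies Pearl's criterion, and $\{M,T\}$ satisfies the Wu–Robeva criterion. Formula (1) fails for their union.

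We locate the exact boundary between these two situations. We do so within the class of *regular* criteria (Definition 2), which contains the three published criteria above. The contributions are as follows.

1. We introduce the *ancestral front-door (AFD) criterion*, which strictly extends Pearl's. For any list of diagrams, we find a common AFD set in linear time and list all of them with polynomial delay (Theorem 1).

2. We show that no regular criterion can go further. If it accepts a single instance that the AFD criterion rejects, then it is not closed under union (Theorem 2). Finding a common set for a list of diagrams is then NP-hard, even if the algorithm may return any set for which (1) is correct (Theorem 3).

3. For the Wu–Robeva criterion and the complete criterion, we prove NP-completeness for two diagrams that differ in the tails of two edges, with four variables unavailable (Theorem 4). For every regular criterion, minimum-size common sets are hard to approximate with two diagrams, and minimal common sets are hard to list with three (Theorem 5).

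Several of our tools are borrowed. The link between closure under union and tractability is Schaefer's [11]. Our algorithm combines the three steps of [8] with the resumable Bayes-Ball search of [12, 16], in the manner of Horn propagation [4]. Solving a strict problem through a relaxed one is the viewpoint of promise constraint satisfaction [2]. The closest hardness results we know are those of Atherton, Ruths and Vetta [1], on d-separating several pairs of sets in one DAG. The main new steps are the AFD criterion and the construction in Lemma 4, which turns any valid instance outside it into a conflict like that of Example 2.

## 2 Preliminaries

**Notation.** A causal diagram $\mathcal G$ is a graph over variables $\mathbf V$ with directed and bidirected edges and no directed cycle. The sets $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ are disjoint, and $\mathbf X,\mathbf Y$ are nonempty. The set $An(\mathbf S)$ of ancestors includes $\mathbf S$. The graph $\mathcal G_{\overline{\mathbf S}}$ omits the edges with an arrowhead in $\mathbf S$, and $\mathcal G_{\underline{\mathbf S}}$ omits the directed edges leaving nodes of $\mathbf S$. We write $U\mathrel{*\!\!\to}W$ for either $U\to W$ or $U\leftrightarrow W$.

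A path is *open* given $\mathbf S$ if its colliders lie in $An(\mathbf S)$ and its non-colliders lie outside $\mathbf S$. We write $(\mathbf P\perp\mathbf Q\mid\mathbf S)_{\mathcal G}$ if no path from $\mathbf P$ to $\mathbf Q$ is open given $\mathbf S$. A *walk* may repeat nodes. We use the standard fact that an open walk between distinct nodes outside $\mathbf S$ can be shortened to an open path.

**Latent projections.** The projection of $\mathcal G$ onto $\mathbf W\subseteq \mathbf V$ [15] is the following diagram over $\mathbf W$. It has $U\to U'$ if $\mathcal G$ has a directed path from $U$ to $U'$ with no interior node in $\mathbf W$. It has $U\leftrightarrow U'$ if $\mathcal G$ has a collider-free path between them with arrowheads at both ends and no interior node in $\mathbf W$. Projection preserves ancestry and separation among the nodes of $\mathbf W$, also in $\mathcal G_{\overline{\mathbf S}}$ and $\mathcal G_{\underline{\mathbf S}}$ for $\mathbf S\subseteq\mathbf W$. We write $\Pi$ for the projection onto $\mathbf X\cup\mathbf Y\cup\mathbf Z$.

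**Front-door criteria.** A set $\mathbf Z$ is *valid* in $\mathcal G$ if (1) holds in every causal model of $\mathcal G$ with a positive observational distribution.

**Definition 1** (FD and GFD sets). $\mathbf Z$ is an *FD set* [8, 10] if it meets every directed path from $\mathbf X$ to $\mathbf Y$, $(\mathbf X\perp\mathbf Z)_{\mathcal G_{\underline{\mathbf X}}}$, and $(\mathbf Z\perp\mathbf Y\mid\mathbf X)_{\mathcal G_{\underline{\mathbf Z}}}$. It is a *GFD set* ([17], in the form of [5, 14]) if

$$\text{(G1)}\ \ (\mathbf X\perp\mathbf Z)_{\mathcal G_{\underline{\mathbf X}}}\qquad\text{and}\qquad\text{(G2)}\ \ (\mathbf X\perp\mathbf Y\mid\mathbf Z)_{\mathcal G_{\overline{\mathbf X}}}.$$

FD sets are GFD sets, and GFD sets are valid [5, Prop. 3.3 and Thm. 3.5]. We also use the complete criterion.

**Fact 1** ([5, Thm. 4.10]). *Let $\mathcal H$ be $\Pi$ without the edges $Y_0\mathrel{*\!\!\to}X_0$, where $Y_0\in\mathbf Y$ and $X_0\in\mathbf X$. Let $\mathbf X^*$ be the set of treatments incident to such an edge. Then $\mathbf Z$ is valid if and only if:*

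- (N1) $(\mathbf X\perp\mathbf Y)_{\mathcal H_{\underline{\mathbf X}}}$;
- (N2) $(\mathbf X\perp\mathbf Y\mid\mathbf Z)_{\mathcal H}$;
- (N3) $(\mathbf X^*\perp\mathbf Z)_{\Pi_{\underline{\mathbf X}}}$;
- (N4) *$\Pi$ has no path $Z_0\mathrel{*\!\!\to}X_1\leftrightarrow\cdots\leftrightarrow X_s\mathrel{\leftarrow\!\!*}Y_0$ with $s\ge1$, $Z_0\in\mathbf Z$, all $X_j\in\mathbf X$, and $Y_0\in\mathbf Y$.*

Since $\Pi_{\overline{\mathbf X}}$ is a subgraph of $\mathcal H$, every valid set satisfies (G2).

**Definition 2** (Regular criterion). A *criterion* $\mathcal C$ accepts or rejects each instance $(\mathcal G,\mathbf X,\mathbf Y,\mathbf Z)$, regardless of the names of the variables. It is *regular* if:

- (R1) it accepts only valid sets;
- (R2) it accepts every FD set;
- (R3) it accepts $\mathbf Z$ in $\mathcal G$ if and only if it accepts $\mathbf Z$ in $\Pi$;
- (R4) acceptance is preserved when a new isolated node is added to both $\mathcal G$ and $\mathbf Z$.

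The FD criterion, the GFD criterion and the complete criterion are all regular. We write $\mathcal C\subseteq\mathcal C'$ if $\mathcal C'$ accepts every instance that $\mathcal C$ accepts.

**Common sets.** The input consists of diagrams $\mathcal G_1,\dots,\mathcal G_k$ over the same $n$ variables, the sets $\mathbf X,\mathbf Y$, and constraints $\mathbf I\subseteq\mathbf R\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$. A *common $\mathcal C$-set* is a set $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ that $\mathcal C$ accepts in every $\mathcal G_i$. The input size is $L=\sum_i(n+m_i)$, where $m_i$ is the number of edges of $\mathcal G_i$.

## 3 Finding A Common Front-door Adjustment Set

Let $\mathbf A$ be the set of variables outside $\mathbf X\cup\mathbf Y$ that have a directed path to $\mathbf Y$ avoiding $\mathbf X$. A common set may have to contain variables outside $\mathbf A$, because another diagram needs them. The following criterion admits such variables when they carry no further information about the outcome.

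**Definition 3** (Ancestral front-door criterion). $\mathbf Z$ is an *AFD set* in $\mathcal G$ if:

- (A1) $(\mathbf X\perp\mathbf Z\cap\mathbf A)_{\mathcal G_{\underline{\mathbf X}}}$;
- (A2) $(\mathbf Z\setminus\mathbf A\perp\mathbf Y\mid\mathbf X\cup(\mathbf Z\cap\mathbf A))_{\mathcal G}$;
- (A3) $(\mathbf X\perp\mathbf Y\mid\mathbf Z\cap\mathbf A)_{\mathcal G_{\overline{\mathbf X}}}$.

In Example 1, $\{B,C,D\}$ is an AFD set in both diagrams. In Example 2, $\{M,T\}$ violates (A2).

We need a form of the known fact that ancestors of the endpoints can be added to a separator (see, e.g., [13]). All proofs are in the Appendix.

**Lemma 1.** *Let $\mathbf S$, $\mathbf Y$ and $\{T\}$ be disjoint. Then $T$ is d-connected to $\mathbf Y$ given $\mathbf S$ if and only if some walk from $\mathbf Y$ to $T$ has all its colliders in $An(\mathbf S\cup\mathbf Y)$ and all its non-colliders outside $\mathbf S$. In particular, $T\perp\mathbf Y\mid\mathbf S$ is preserved when nodes of $An(\mathbf Y)\setminus(\mathbf Y\cup\{T\})$ are added to $\mathbf S$.*

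The next lemma shows that a valid set can fail the AFD criterion in only one way.

**Lemma 2** (Structure of valid sets). *Every valid set $\mathbf Z$ satisfies (A1) and (A3). If it violates (A2), then $\Pi$ contains a path*

$$Y_0\mathrel{*\!\!\to}Z_1\leftrightarrow\cdots\leftrightarrow Z_r\tag{2}$$

*with $r\ge1$, $Y_0\in\mathbf Y$, all $Z_j\in\mathbf Z$, and $Z_r\notin An(\mathbf X\cup\mathbf Y)$.*

**Lemma 3.** *The AFD criterion is regular. In every diagram, the union of two AFD sets is an AFD set.*

Write $\mathbf A_i$ for the set $\mathbf A$ of $\mathcal G_i$.

> **Algorithm 1.** FindCommonSet$(\mathcal G_1,\dots,\mathcal G_k,\mathbf X,\mathbf Y,\mathbf I,\mathbf R)$
>
> **Step 1.** Set $\mathbf Z\gets\mathbf R$. For each $i$, delete from $\mathbf Z$ every node of $\mathbf A_i$ that is d-connected to $\mathbf X$ in $(\mathcal G_i)_{\underline{\mathbf X}}$.
>
> **Step 2.** While, for some $i$, a node $T\in\mathbf Z\setminus\mathbf A_i$ is d-connected to $\mathbf Y$ given $\mathbf X\cup(\mathbf Z\cap\mathbf A_i)$ in $\mathcal G_i$, delete $T$ from $\mathbf Z$.
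>
> **Step 3.** If $\mathbf I\subseteq\mathbf Z$ and (A3) holds in every $\mathcal G_i$, return $\mathbf Z$. Otherwise return $\bot$.

In Step 2, a deletion caused by one diagram can open paths in another. By Lemma 1 it never disconnects a node from $\mathbf Y$. Each diagram therefore needs only one search, which is resumed after every deletion.

**Example 3.** Continuing Example 1, add two variables $E,F$, with $E\leftrightarrow Y$ in $\mathcal G_1$ and $F\leftarrow E\to Y$ in $\mathcal G_2$. Let $\mathbf I=\emptyset$ and $\mathbf R=\{B,C,D,E,F\}$. Step 1 deletes nothing. Step 2 deletes $E$ because of $\mathcal G_1$. This connects $F$ to $Y$ in $\mathcal G_2$, so $F$ is deleted too. Step 3 returns $\{B,C,D\}$.

**Theorem 1** (Correctness of FindCommonSet). *In $O(L)$ time, Algorithm 1 returns a common AFD set containing all other common AFD sets, or $\bot$ if there is none. If there is none, some sublist of at most $n-1$ diagrams already has none. All common AFD sets can be listed with $O(nL)$ delay.*

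**Remark.** By Lemma 2, $\mathbf Z\cap\mathbf A$ is an AFD set whenever $\mathbf Z$ is valid. Suppose that $\mathbf I=\emptyset$ and that the sets $\mathbf A_i\cap\mathbf R$ coincide, as they do for $k=1$. Then Algorithm 1 succeeds whenever any common valid set exists.

## 4 Relaxing the Criterion Further

Let $\mathbf Z$ be valid but not AFD in a diagram $\mathcal G$ over $\mathbf V=\mathbf X\cup\mathbf Y\cup\mathbf Z$. Take a path (2), and put $\mathbf P=\{Z_1,\dots,Z_r\}$ and $T=Z_r$. We place next to $\mathbf Z$ an FD set that conflicts with it, in a way that is invisible in the projection onto $\mathbf V$.

**Definition 4** (Conflict diagram). The diagram $\mathcal G^+$ is obtained from $\mathcal G$ in two steps.

1. Replace each edge $X_0\to W$ with $X_0\in\mathbf X$ and $W\in\mathbf A$ by $X_0\to M\to W$, using a new node $M$ for each edge. Let $\mathbf M$ be the set of these nodes.
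2. Fix $X_1\in\mathbf X$, and add a new node $C$ with $X_1\to C\leftrightarrow T$.

**Lemma 4.** *The projection of $\mathcal G^+$ onto $\mathbf V$ is $\mathcal G$. The set $\mathbf M\cup\{C\}$ is an FD set in $\mathcal G^+$. No valid set in $\mathcal G^+$ contains $\mathbf P\cup\{C\}$.*

A regular criterion that accepts $\mathbf Z$ in $\mathcal G$ must thus accept two sets in $\mathcal G^+$ whose union is invalid. This gives an unconditional limit on the method of [8].

**Theorem 2** (Greatest union-closed criterion). *If $\mathcal C$ satisfies (R1)–(R3) and its accepted sets are closed under union in every diagram, then $\mathcal C\subseteq\mathrm{AFD}$.*

To rule out other methods as well, we encode logical constraints by diagrams on which all regular criteria agree. Fix $X_1\in\mathbf X$ and $Y_1\in\mathbf Y$. A *rule* has one of the two forms below, with $s\geq 1$ and distinct variables outside $\mathbf X\cup\mathbf Y$.

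| Rule | $\mathbf Z$ obeys it if | Path of the rule |
|---|---|---|
| $\top\Rightarrow\{B_1,\dots,B_s\}$ | some $B_j\in\mathbf Z$ | $X_1\to B_1\to\cdots\to B_s\to Y_1$ |
| $H\Rightarrow\{B_1,\dots,B_s\}$ | $H\notin\mathbf Z$ or some $B_j\in\mathbf Z$ | $X_1\to H\leftarrow B_1\to\cdots\to B_s\to Y_1$ |

A collection of rules is *compatible* if either (i) no two rules share a variable, or (ii) all rules have the form $H\Rightarrow\{B\}$ and no variable occurs both on a left side and on a right side. Its *diagram* is the union of the paths of its rules, with all other variables isolated.

**Lemma 5.** *In the diagram of a compatible collection, a set that obeys all the rules is an FD set, and every other set is invalid.*

**Theorem 3** (Dichotomy). *Let $\mathcal C$ be a regular criterion, and let the number of diagrams be part of the input.*

1. *If $\mathcal C\subseteq\mathrm{AFD}$, then a common valid set can be found in $O(L)$ time whenever a common $\mathcal C$-set exists.*
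2. *Otherwise, it is NP-hard to distinguish inputs with a common $\mathcal C$-set from inputs with no common valid set. This holds even for $\mathbf I=\emptyset$ and $\mathbf R=\mathbf V\setminus(\mathbf X\cup\mathbf Y)$.*

Unless P = NP, the AFD criterion is therefore the greatest regular criterion whose common sets can be found in polynomial time.

**Remark.** Neither (R3) nor (R4) can be dropped from Theorem 3. Without (R3), one could accept the AFD sets together with $\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ whenever it is valid. Without (R4), one could accept the AFD sets together with all valid sets of size at most two. Each adds only polynomially many candidates to test.

The GFD criterion and the complete criterion fall under the second case, by Example 2. For them we can say more.

**Theorem 4** (Cost of the known relaxations). *Let $\mathcal C$ be the GFD criterion or the complete criterion, and let $|\mathbf X|=|\mathbf Y|=1$ and $\mathbf I=\emptyset$.*

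1. *Deciding whether a common $\mathcal C$-set exists is NP-complete for two diagrams. This holds even if they share a topological order, they differ only in the tails of two directed edges, and $\mathbf R$ omits only four variables besides the treatment and the outcome.*
2. *Under the Strong Exponential Time Hypothesis [7], there is no $\varepsilon>0$ for which the problem with $k$ diagrams can be decided in time $(2-\varepsilon)^n\,\mathrm{poly}(n,k)$.*
3. *For each $n\ge4$, there is a list of $2^{n-3}$ diagrams with no common $\mathcal C$-set, although every proper sublist has one.*

Part 3 needs no complexity assumption. The corresponding number for the AFD criterion is at most $n-1$, by Theorem 1.

## 5 Minimizing Common Front-door Adjustment Sets

In one diagram, a minimum-size valid set can be found in polynomial time, and the inclusion-minimal valid sets can be listed with polynomial delay [14]. Unless P = NP, no regular criterion carries these results over to several diagrams.

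**Theorem 5.** *Let $\mathcal C$ satisfy (R1) and (R2).*

1. *For two diagrams and every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the minimum size of a common $\mathcal C$-set within a factor $2^{\log^{1-\varepsilon}n}$.*
2. *Unless P = NP, the inclusion-minimal common $\mathcal C$-sets of three diagrams cannot be listed in time polynomial in the combined size of the input and the output.*

## 6 Discussion and Conclusions

Closure under union, the property behind the algorithm of [8], marks the limit of efficient search over competing diagrams. Among regular criteria, Pearl's can be relaxed to the AFD criterion while keeping linear time. Accepting any instance beyond it destroys closure under union and makes the search NP-hard.

These results have limits. When the diagrams disagree about which variables cause the outcome, Algorithm 1 can miss a common valid set. By Theorem 4, every polynomial-time algorithm must sometimes do so unless P = NP. Theorem 3 uses an unbounded number of diagrams, and we have not classified the regular criteria for a fixed number. Finally, our lower bounds concern formula (1) with a single set. They do not address other estimands, or procedures that first use the data to discard candidate diagrams.

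## References

1. J. Atherton, D. Ruths and A. Vetta. Computation in causal graphs. *J. Graph Algorithms Appl.* 23(2):317–344, 2019.
2. J. Brakensiek and V. Guruswami. Promise constraint satisfaction: Structure theory and a symmetric Boolean dichotomy. *SODA*, 2018.
3. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.* 89(5):247–254, 2004.
4. W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming* 1(3):267–284, 1984.
5. F. Freni, L. Henckel and S. Weichwald. Necessary and sufficient graphical conditions for front-door identification of interventional distributions. arXiv:2612.17270, 2026.
6. E. M. Gold. Complexity of automaton identification from given data. *Information and Control* 37(3):302–320, 1978.
7. R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62(2):367–375, 2001.
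8. H. Jeong, J. Tian and E. Bareinboim. Finding and listing front-door adjustment sets. *NeurIPS*, 2022.
9. D. J. Kavvadias, M. Sideri and E. C. Stavropoulos. Generating all maximal models of a Boolean expression. *Inf. Process. Lett.* 74:157–162, 2000.
10. J. Pearl. Causal diagrams for empirical research. *Biometrika* 82(4):669–688, 1995.
11. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
12. R. D. Shachter. Bayes-Ball: The rational pastime. *UAI*, 1998.
13. B. van der Zander, M. Liśkiewicz and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270:1–40, 2019.
14. B. van der Zander, E. Mohammadi and M. Liśkiewicz. Minimal front-door adjustment sets: Fast algorithms for a generalized complete criterion. arXiv:2612.29405, 2026.
15. T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
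16. M. Wienöbst, B. van der Zander and M. Liśkiewicz. Linear-time algorithms for front-door adjustment in causal graphs. *AAAI*, 2024.
17. C. Wu and E. Robeva. Generalization of Pearl's front-door criterion. arXiv:2604.15288, 2026.

## A Appendix

**Proof of Lemma 1.** An open path is a walk of the stated kind. Conversely, take such a walk. If all its colliders lie in $An(\mathbf S)$, it is open. Otherwise, let $W$ be the last collider outside $An(\mathbf S)$. Then $W$ has a directed path to $\mathbf Y$, possibly of length zero, and this path avoids $\mathbf S$. Replace the part of the walk before $W$ by the reverse of this path. The result is an open walk from $\mathbf Y$ to $T$.

For the last claim, adding ancestors of $\mathbf Y$ to $\mathbf S$ leaves $An(\mathbf S\cup\mathbf Y)$ unchanged. It can therefore only remove walks of the stated kind. ∎

**Proof of Lemma 2.** Validity, the set $\mathbf Z\cap\mathbf A$ and conditions (A1)–(A3) are unchanged by projection. So assume $\mathcal G=\Pi$, in which case $\mathbf A\subseteq\mathbf Z$. We first show:

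$(\ast)$ *No collider-free walk from $\mathbf X$ to $\mathbf Y$ in $\mathcal G_{\underline{\mathbf X}}$ visits $\mathbf Z$.*

Suppose such a walk starts at $X_0$. It has no interior node in $\mathbf X$, since that node would be a collider. If $X_0\in\mathbf X^*$, its initial part up to a node of $\mathbf Z$ contradicts (N3). If $X_0\notin\mathbf X^*$, the walk lies in $\mathcal H_{\underline{\mathbf X}}$ and contradicts (N1). This proves $(\ast)$.

*Condition (A1).* Suppose $\mathcal G_{\underline{\mathbf X}}$ has a collider-free path from $\mathbf X$ to some $W\in\mathbf A$. Append a directed path from $W$ to $\mathbf Y$ that avoids $\mathbf X$. The resulting walk contradicts $(\ast)$.

*Condition (A3).* Suppose a path from $\mathbf X$ to $\mathbf Y$ in $\mathcal G_{\overline{\mathbf X}}$ is open given $\mathbf A$. In that graph, each of its nodes is an ancestor of an endpoint or of a collider, and so lies in $\mathbf X\cup\mathbf Y\cup\mathbf A$. Its non-colliders therefore avoid all of $\mathbf Z$. Hence it is open given $\mathbf Z$, contradicting (G2).

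*The path (2).* Suppose (A2) fails. Take a shortest path $Y_0,W_1,\dots,W_s,T$ from $\mathbf Y$ to $\mathbf Z\setminus\mathbf A$ that is open given $\mathbf X\cup\mathbf A$, where $s\ge0$. By minimality, every $W_j$ lies in $\mathbf X\cup\mathbf A$ and is therefore a collider. So consecutive $W_j$ are joined by bidirected edges.

By (A1), no bidirected edge joins $\mathbf X$ to $\mathbf A$. Thus the $W_j$ all lie in $\mathbf X$ or all lie in $\mathbf A$. For $s\geq1$, (N4) excludes the first case, so all $W_j$ lie in $\mathbf A$. The last edge has an arrowhead at $T$, since otherwise $T$ would be a parent of a node of $\mathbf A\cup\mathbf Y$ and would belong to $\mathbf A$. The path thus has the form (2), with $Z_r=T$.

Suppose $T\in An(\mathbf X)$. Start in $\mathbf X$ and follow a shortest directed path from $T$ to $\mathbf X$ backwards. If $s=0$, continue along the edge from $T$ to $Y_0$. If $s\geq 1$, continue along $T\leftrightarrow W_s$ and then along a directed path from $W_s$ to $\mathbf Y$ that avoids $\mathbf X$. In both cases the walk contradicts $(\ast)$. Hence $T\notin An(\mathbf X)$. Since also $T\notin\mathbf A$, we get $T\notin An(\mathbf Y)$. ∎

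**Proof of Lemma 3.** For (R1), condition (A2) gives $P(\mathbf y\mid\mathbf x',\mathbf z)=P(\mathbf y\mid\mathbf x',\mathbf z_{\mathbf A})$, where $\mathbf z_{\mathbf A}$ is the value of $\mathbf Z\cap\mathbf A$. Summing out $\mathbf Z\setminus\mathbf A$ reduces (1) to the same formula for $\mathbf Z\cap\mathbf A$. By (A1) and (A3), that set is a GFD set and hence valid.

For (R2), an FD set is valid, so Lemma 2 gives (A1) and (A3). If (A2) failed, the first edge of (2) would connect $\mathbf Y$ to $\mathbf Z$ in $\Pi_{\underline{\mathbf Z}}$, contradicting the third FD condition.

Property (R3) holds because projection preserves $\mathbf Z\cap\mathbf A$ and the three separations. Property (R4) is immediate.

Now let $\mathbf Z$ and $\mathbf Z'$ be AFD sets. Condition (A1) concerns single nodes, so it holds for their union. Each $T\in\mathbf Z\setminus\mathbf A$ is separated from $\mathbf Y$ by $\mathbf X\cup(\mathbf Z\cap\mathbf A)$. By Lemma 1, it remains separated after $\mathbf Z'\cap\mathbf A$ is added. Together with the symmetric statement, this gives (A2). Applying Lemma 1 in $\mathcal G_{\overline{\mathbf X}}$ to each $T\in\mathbf X$ gives (A3). ∎

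**Proof of Theorem 1.** *Correctness.* Let $\mathbf Z'$ be a common AFD set. We claim that $\mathbf Z'\subseteq\mathbf Z$ throughout. By (A1), Step 1 deletes no member of $\mathbf Z'$. In Step 2, a node of $\mathbf Z'\setminus\mathbf A_i$ is separated from $\mathbf Y$ by $\mathbf X\cup(\mathbf Z'\cap\mathbf A_i)$. By Lemma 1, it is also separated by $\mathbf X\cup(\mathbf Z\cap\mathbf A_i)$, so $\mathcal G_i$ does not cause its deletion.

After Step 2, $\mathbf Z$ satisfies (A1) and (A2) in every diagram, so any returned set is a common AFD set. If some $\mathbf Z'$ exists, then $\mathbf I\subseteq\mathbf Z'\subseteq\mathbf Z$, and (A3) passes from $\mathbf Z'$ to $\mathbf Z$ by Lemma 1. The algorithm then returns $\mathbf Z$.

*Short sublists.* Suppose the output is $\bot$. For each deleted node, keep the diagram that caused its deletion. Also keep one diagram in which (A3) fails, if there is one. The argument above uses only these diagrams, so they have no common AFD set. There are at most $|\mathbf R|+1\le n-1$ of them.

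*Running time.* Steps 1 and 3 take a constant number of linear-time searches per diagram [12, 13]. For Step 2, put $\mathbf S_i=\mathbf X\cup(\mathbf Z\cap\mathbf A_i)$. In $\mathcal G_i$, the set $An(\mathbf S_i\cup\mathbf Y)=An(\mathbf X\cup\mathbf Y)$ does not depend on $\mathbf Z$.

In each $\mathcal G_i$, search over states $(W,\mu)$, where $\mu$ records whether $W$ was entered through an arrowhead. Start along all edges at $\mathbf Y$. From a state, follow an edge if it makes $W$ a collider and $W\in An(\mathbf X\cup\mathbf Y)$, or if it makes $W$ a non-collider and $W\notin\mathbf S_i$. By Lemma 1, the reachable nodes of $\mathbf Z\setminus\mathbf A_i$ are exactly those that $\mathcal G_i$ allows Step 2 to delete. Delete them as they are reached.

Deleting $W$ disables no transition, and it enables transitions only at $W$. It therefore suffices to scan again, in every diagram, the states of $W$ that were already reached. Each state is scanned at most twice, and each deletion costs $O(k)$ additional time. The total is $O(L)$.

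*Listing.* We use the branching scheme of [8, 13]. Abandon a branch if Algorithm 1 returns $\bot$. Otherwise, output $\mathbf I$ if $\mathbf I=\mathbf R$. If $\mathbf I\ne\mathbf R$, pick $W\in\mathbf R\setminus\mathbf I$ and recurse on $(\mathbf I\cup\{W\},\mathbf R)$ and $(\mathbf I,\mathbf R\setminus\{W\})$. The two branches partition the solutions, the depth is at most $n$, and every surviving branch contains a solution. So $O(n)$ calls occur before the first output, between outputs, and after the last. ∎

**Proof of Lemma 4.** A path through a node of $\mathbf M$ yields exactly the edge that the node subdivides. The node $C$ is a collider on every path through it. Hence the projection onto $\mathbf V$ is $\mathcal G$. In particular, $T\notin An(\mathbf X\cup\mathbf Y)$ also holds in $\mathcal G^+$.

We check the three FD conditions for $\mathbf Z'=\mathbf M\cup\{C\}$.

1. Take a directed path from $\mathbf X$ to $\mathbf Y$ in $\mathcal G$. The node after its last treatment lies in $\mathbf A\cup\mathbf Y$, and by (G2) it is not in $\mathbf Y$. That edge has therefore been subdivided. So $\mathbf M$ meets every directed path from $\mathbf X$ to $\mathbf Y$ in $\mathcal G^+$.

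2. Consider a collider-free path from $\mathbf Z'$ to $\mathbf X$ in $\mathcal G^+_{\underline{\mathbf X}}$. It starts with $M\to W$ for some $W\in\mathbf A$, or with $C\leftrightarrow T$, and it is directed from then on. The first case contradicts (A1), which holds by Lemma 2. The second contradicts $T\notin An(\mathbf X)$.

3. Consider a path from $\mathbf Z'$ to $\mathbf Y$ in $\mathcal G^+_{\underline{\mathbf Z'}}$. If its second node is a treatment, that node is a non-collider, and $\mathbf X$ blocks the path. Otherwise it starts with $C\leftrightarrow T$. Since $T\notin An(\mathbf Y)$, the path has a collider. The first collider is a descendant of $T$, possibly $T$ itself. It lies outside $An(\mathbf X)$, so the path is blocked.

Finally, the path $X_1\to C\leftrightarrow Z_r\leftrightarrow\cdots\leftrightarrow Z_1\mathrel{\leftarrow\!\!*}Y_0$ lies in $\mathcal G^+_{\overline{\mathbf X}}$. Its interior nodes are the members of $\mathbf P\cup\{C\}$, and all are colliders. Every set containing them violates (G2). ∎

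**Proof of Theorem 2.** Suppose $\mathcal C$ accepts a set $\mathbf Z$ that is not AFD in $\mathcal G$. Both criteria satisfy (R3), so we may assume $\mathcal G=\Pi$. By (R1), $\mathbf Z$ is valid, and Lemma 4 applies. In $\mathcal G^+$, the criterion $\mathcal C$ accepts $\mathbf Z$ by (R3) and accepts $\mathbf M\cup\{C\}$ by (R2). Their union contains $\mathbf P\cup\{C\}$, so $\mathcal C$ rejects it by (R1). ∎

**Proof of Lemma 5.** If $\mathbf Z$ violates a rule, the path of that rule is open given $\mathbf Z$, and (G2) fails.

Suppose $\mathbf Z$ obeys all rules. The directed paths from $\mathbf X$ to $\mathbf Y$ are the paths of the rules with left side $\top$, and $\mathbf Z$ meets each of them. No edge has an arrowhead in $\mathbf X$. This gives the second FD condition, and it shows that $\mathbf X$ blocks every path through $X_1$. It remains to show that $\mathcal G_{\underline{\mathbf Z}}$ has no path from $\mathbf Z$ to $Y_1$ avoiding $X_1$.

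In case (i), such a path would stay within the path of one rule, which would contain a member of $\mathbf Z$. Since the rule is obeyed, there is a last $B_j\in\mathbf Z$. Its edge towards $Y_1$ is absent from $\mathcal G_{\underline{\mathbf Z}}$, and this cuts off every member of $\mathbf Z$ in the rule.

In case (ii), a right-side variable in $\mathbf Z$ is isolated in $\mathcal G_{\underline{\mathbf Z}}$. A left-side variable in $\mathbf Z$ keeps only its edge from $X_1$, because its other parents lie in $\mathbf Z$. ∎

**Proof of Theorem 3.** Part 1 follows from Theorem 1 and Lemma 3.

For part 2, fix an instance that $\mathcal C$ accepts and the AFD criterion rejects. Form $\mathcal G^+$ as in the proof of Theorem 2. Its size is a constant depending only on $\mathcal C$.

Let $\varphi$ be a CNF formula with nonempty clauses over $u_1,\dots,u_N$. For each $i$, take a copy $\mathcal G^+_i$ of $\mathcal G^+$. The copies share $\mathbf X\cup\mathbf Y$ and are otherwise disjoint. Write $\mathbf Z_i,\mathbf M_i,\mathbf P_i,T_i,C_i$ for the objects in copy $i$. The list consists of the following diagrams, each padded with isolated nodes to the full variable set:

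- each $\mathcal G_i^+$;
- the diagram of $T_i\Rightarrow\{W\}$, for each $i$ and each $W\in\mathbf P_i\setminus\{T_i\}$;
- for each clause $c$, the diagram of $\top\Rightarrow\{T_i:u_i\in c\}\cup\{C_i:\neg u_i\in c\}$.

Suppose $\varphi$ has a satisfying assignment. Let $\mathbf W$ be the union of the sets $\mathbf Z_i$ for true $u_i$ and the sets $\mathbf M_i\cup\{C_i\}$ for false $u_i$. As in the proof of Theorem 2, $\mathcal C$ accepts the part of $\mathbf W$ that lies in $\mathcal G_i^+$. Padding preserves acceptance, by (R4) for members of $\mathbf W$ and by (R3) for non-members. Since $\mathbf W$ obeys every rule, Lemma 5 and (R2) give acceptance in the remaining diagrams. So $\mathbf W$ is a common $\mathcal C$-set.

Conversely, let $\mathbf W$ be a common valid set. By Lemma 5, it obeys every rule. Set $u_i$ to true exactly when $T_i\in\mathbf W$. If $T_i\in\mathbf W$, then $\mathbf P_i\subseteq\mathbf W$, and Lemma 4 gives $C_i\notin\mathbf W$. Thus $C_i\in\mathbf W$ implies that $u_i$ is false. The clause rules now show that the assignment satisfies $\varphi$. ∎

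**Proof of Theorem 4.** *Part 1.* Membership in NP follows from Definition 1 and Fact 1. We reduce from satisfiability of CNF formulas in which every clause is entirely positive or entirely negative, which is NP-complete [6]. Build a base graph with the following edges:

- $X\to K\to Y$ and $X\leftrightarrow Y$;
- $U_2\leftarrow P_i\leftrightarrow N_i\to W_2$, for each Boolean variable $u_i$;
- for each clause, on variables $u_{i_1},\dots,u_{i_s}$, a chain $U_1\leftrightarrow O_1\leftrightarrow\cdots\leftrightarrow O_s\leftrightarrow W_1$ with new nodes $O_\ell$;
- the edges $O_\ell\to P_{i_\ell}$ if that clause is negative, and $O_\ell\to N_{i_\ell}$ if it is positive.

For $j=1,2$, let $\mathcal G_j$ be the base graph together with $U_j\to K$ and $W_j\to Y$. The union of the two diagrams is acyclic, so they share a topological order. Let $\mathbf R$ contain all nodes except $X,Y,U_1,U_2,W_1,W_2$.

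Suppose $\mathbf Z\subseteq\mathbf R$ is valid in both diagrams, so that (G2) holds in both. Then $K\in\mathbf Z$. In $\mathcal G_2$, the path

$$X\to K\leftarrow U_2\leftarrow P_i\leftrightarrow N_i\to W_2\to Y$$

must be blocked, so $P_i\in\mathbf Z$ or $N_i\in\mathbf Z$. Set $u_i$ to true exactly when $P_i\in\mathbf Z$. If a clause were false, each node $O_\ell$ of its chain would have its child in $\mathbf Z$. The path

$$X\to K\leftarrow U_1\leftrightarrow O_1\leftrightarrow\cdots\leftrightarrow O_s\leftrightarrow W_1\to Y$$

would then violate (G2) in $\mathcal G_1$. Hence the formula is satisfiable.

Conversely, take a satisfying assignment. Choose $P_i$ for each true $u_i$ and $N_i$ for each false $u_i$. Let $\mathbf Z$ consist of $K$, the chosen nodes, and the parents of the chosen nodes. We show that $\mathbf Z$ is a GFD set in both diagrams.

Condition (G1) holds because $X\leftrightarrow Y$ is the only edge into $X$ and $Y$ has no children. A path violating (G2) in $\mathcal G_j$ must begin with $X\to K\leftarrow U_j$ and end with $W_j\to Y$. It avoids $U_{3-j}$ and $W_{3-j}$, which have no children in $\mathcal G_j$ and lie outside $\mathbf Z$.

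For $j=1$, the path enters the chain of some clause. At a chain node in $\mathbf Z$ it must form a collider, so it continues along the chain. Since the clause is satisfied, the path eventually enters a chain node $O_\ell\notin\mathbf Z$ through an arrowhead. Neither $O_\ell$ nor its child lies in $An(\mathbf Z)$. The path must therefore continue along directed edges to $U_2$ or $W_2$, a contradiction.

For $j=2$, consider the set consisting of $U_2$, all $P_i$, and the nodes $O_\ell$ of negative clauses. The path must leave this set to reach $W_2$. It cannot use $U_1$ or $W_1$ or return to $K$, so it uses an edge $P_i\leftrightarrow N_i$. One endpoint of this edge lies in $\mathbf Z$ and must be a collider. The other path edge at that endpoint then comes from one of its parents. This parent is a non-collider in $\mathbf Z$, a contradiction.

Since GFD sets are valid, the reduction works for both criteria.

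*Parts 2 and 3.* Use the nodes $X,K,Y$ and one node for each of $n-3$ Boolean variables, and let $\mathbf R=\mathbf V\setminus\{X,Y\}$. Take a nonempty clause on distinct variables, with negated variables $Q_1,\dots,Q_r$ and unnegated variables $B_1,\dots,B_s$. Form the diagram consisting of $X\to K\to Y$ and

$$K\leftrightarrow Q_1\leftrightarrow\cdots\leftrightarrow Q_r\leftrightarrow B_1\to\cdots\to B_s\to Y.$$

If $s=0$, the last bidirected edge ends at $Y$. Condition (G1) always holds here, so both criteria reduce to (G2). There are two paths from $X$ to $Y$. Both are blocked exactly when $K\in\mathbf Z$ and the indicator vector of $\mathbf Z$ satisfies the clause.

With one diagram per clause, common sets thus correspond to satisfying assignments of a formula in $n-3$ variables. This proves part 2. For part 3, take the $2^{n-3}$ clauses that contain every variable once. Each excludes exactly one assignment, and each assignment is excluded by exactly one clause. ∎

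**Proof of Theorem 5.** Take $\mathbf I=\emptyset$ and $\mathbf R=\mathbf V\setminus(\mathbf X\cup\mathbf Y)$. By Lemma 5, (R1) and (R2), in the diagram of a compatible collection $\mathcal C$ accepts exactly the sets that obey its rules.

*Part 1.* Let $\Phi=\bigwedge_j\bigvee_\ell\bigwedge_{u\in S_{j\ell}}u$ be a monotone formula with nonempty sets $S_{j\ell}$. Let $w\ge1$ be the least number of true variables in a satisfying assignment. For every fixed $\delta\in(0,1)$, it is NP-hard to approximate $w$ within a factor $2^{\log^{1-\delta}|\Phi|}$ [3].

Let $q$ be the number of pairs $(j,\ell)$. Create a node $H_{j\ell}$ for each pair, and $q$ copies of each Boolean variable. The first diagram encodes the rules $\top\Rightarrow\{H_{j1},H_{j2},\dots\}$, one for each $j$. The second encodes the rules $H_{j\ell}\Rightarrow\{B\}$, for each copy $B$ of each variable in $S_{j\ell}$. These collections are compatible, of types (i) and (ii) respectively.

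In a common set, the variables whose $q$ copies are all present form a satisfying assignment. Conversely, an optimal assignment gives a common set of size at most $qw+q$. The minimum size therefore lies between $qw$ and $2qw$. Since $n$ is polynomial in $|\Phi|$, the claim follows with $\delta=\varepsilon/2$.

*Part 2.* This transfers the hardness of listing maximal models of Horn formulas [9], and we give a direct reduction. Let $\varphi$ be a CNF formula with nonempty clauses over $N\ge1$ variables. Use a node $S$ and literal nodes $P_i,N_i$, with the rules

$$\top\Rightarrow\{P_1,N_1,P_2,N_2,\dots\},\qquad P_i\Rightarrow\{N_i,S\},\qquad N_i\Rightarrow\{P_i,S\},$$

and the rule $S\Rightarrow\{\text{literal nodes of }c\}$ for each clause $c$.

Each pair $\{P_i,N_i\}$ is a minimal solution. Any other minimal solution contains a literal node but no such pair. It therefore contains $S$, and its literals are consistent and satisfy every clause. Conversely, the literals of a satisfying assignment together with $S$ form a solution containing no pair. So there are exactly $N$ minimal solutions if $\varphi$ is unsatisfiable, and more otherwise.

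Replace each occurrence of a node in a rule by a new copy. The rules become compatible of type (i) and give the first diagram. The second diagram encodes that each copy implies its original, and the third that each original implies each of its copies. Both collections have type (ii). Common sets correspond to solutions through a bijection that preserves inclusion in both directions.

Suppose a listing algorithm as in the statement exists. Run it for its polynomial time bound for $N$ outputs. The formula is unsatisfiable exactly when the algorithm halts within that time with $N$ outputs. This would give P = NP. ∎
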